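\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}

\title{The Silent Majority and the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the indoctrination game of Ikan and Lagziel, players with opinions on a line pay a linear cost to be heard.
The main theorem on this game says that, under full exposure, only the two extreme groups speak in equilibrium, and each spends a quarter of the distance between them.
We derive it from one application of the triangle inequality: if a moderate found it worthwhile to speak, some extremist would gain by speaking more.
We also shorten the proof of their second theorem, that with three opinions at unit spacing, polarization rises strictly with exposure.
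\end{abstract}

\bigskip
\noindent \emph{Journal} classification numbers: C72; D62; D72.

\section{Introduction}

A person joins a debate because he dislikes what he hears.
The further the average remark is from his own view, the more he gains by drowning it out.
Now consider a moderate who sits between two extremists.
No remark is further from him than it is, on a suitably weighted average, from the two of them.
His own remarks, moreover, annoy both of them and do not annoy him at all.
So once he speaks, at least one of the extremists has a stronger reason to speak than he does.
If all three pay the same price for speech, this cannot be an equilibrium.

The goal of this note is to show that these few lines amount to a proof.
The setting is the \emph{indoctrination game} of \citet{IL}, and the result is their main theorem, restated as Theorem \ref{T1} below for any number of opinions and any group sizes.

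The original proof writes a first-order equation for each of the $k$ opinions.
It subtracts consecutive equations, evaluates the differences by a case distinction on the order of the opinions, divides by the gaps between opinions, and subtracts once more.
Our proof replaces this elimination with a single inequality that involves one moderate and the two extremes.
It also settles a point that the elimination passes over.
A silent group is only known to satisfy a first-order \emph{inequality}, so the $k$ equations cannot be assumed at the outset.
The original argument can be repaired by tracking signs through both subtractions; ours uses equality only for groups that speak.

We then turn to the second theorem of \citet{IL}, which concerns three opinions at unit spacing and limited exposure.
Its original proof establishes symmetry by a change of variables in a quadratic system, and monotonicity by the Implicit Function Theorem.
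We get symmetry by comparing the two extremes directly, and monotonicity from an explicit parametrization.

\subsection{Relation to literature}

The model, Theorems \ref{T1} and \ref{T2}, the conclusions of Lemma \ref{L1}, and Equation \eqref{curve} are due to \citet{IL}.
Our contribution lies in the proofs, which rely on no result of theirs.
All comparisons refer to their May 2023 paper.
A later version, \citet{ILR}, announces the same conclusions; we have not examined its proofs.

The game is a lottery contest in the sense of \citet{Tullock}, in which losers care who wins.
Such contests were studied by \citet{Linster} and \citet{ER99}, and the first-order conditions from which we start are standard in that literature.
Inactive moderates also appear in other models, such as the costly meetings of \citet{ORT}, the conflicts of \citet{KK}, and the campaign contributions of \citet{HK}.

The mathematical idea is classical as well: a convex function attains its maximum over an interval at an endpoint.
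The closest use of it that we know is in potential theory.
\citet{Bjorck} studies the distributions that maximize an expected power of the distance between two independent draws.
Such a distribution lives where its own potential is largest, and convexity properties of the potential then restrict its support.
Condition \eqref{foc} below has the same form, and we exploit it in the same spirit.

\section{The game}\label{S2}

There are $k\ge 2$ real opinions $O_1<\dots<O_k$ and finitely many players.
Each player holds one opinion, and each opinion is held by at least one player.
The opinions $O_1$ and $O_k$, and their holders, are \emph{extreme}; the rest are \emph{moderate}.
Write $D=O_k-O_1$.

Simultaneously, each player $j$ picks an effort $e_j\ge 0$.
Let $E_i$ be the total effort of the $O_i$-players, and let $S=\sum_i E_i$.
When $S>0$, the publicly heard opinion is a random variable $X$ with $\Pr(X=O_i)=E_i/S$, and an $O_i$-player $j$ receives
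$$
-e_j-f(O_i), \qquad\text{where}\quad f(x)=\mathbb{E}|x-X|=\frac{1}{S}\sum_{l=1}^k E_l\,|x-O_l|.
$$
At the zero profile, a player receives the infimum of his payoffs over all other profiles.
This is $-\infty$, so the zero profile is not an equilibrium.

By an \emph{equilibrium} we mean a Nash equilibrium in pure strategies.
Appendix \ref{AD} verifies that, both here and in Section \ref{S4}, equilibria exist and mixing creates no others.
The proofs of the theorems use neither fact.

\section{The silent moderates and the vocal extremes}\label{S3}

The main theorem determines who speaks, and how much.

\begin{theorem}[\citealp{IL}]\label{T1}
Every equilibrium satisfies $E_1=E_k=D/4$ and $E_i=0$ for $1<i<k$.
In particular, no moderate player exerts any effort.
\end{theorem}

The proof is in Appendix \ref{AA}, and it follows the story told in the introduction.
The marginal benefit of speech to an $O_i$-player is $f(O_i)/S$, while the marginal cost is $1$ for everyone.
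Hence only those who are furthest from the debate, as measured by $f$, can be speaking.
By the triangle inequality, a moderate who speaks is never among them.
What remains is a contest between two groups.

The exclusion of moderates uses nothing about the line or the absolute value beyond convexity, so it extends at no cost.

\begin{obs}\label{O1}
In the game of Section \ref{S2}, let the opinions be distinct points of $\mathbb{R}^d$, and let $f(x)=\mathbb{E}[\ell(x-X)]$, where $\ell:\mathbb{R}^d\to[0,\infty)$ is convex and vanishes exactly at $0$.
If $O_m$ is a convex combination of the other opinions, then $E_m=0$ in every equilibrium.
\end{obs}

\section{Limited exposure and polarization}\label{S4}

Moderates may speak once distant voices are muffled.
Throughout this section, as in \citet{IL}, assume that $k=3$ and $O_2-O_1=O_3-O_2=1$.
Given an \emph{exposure level} $\delta\in(0,1]$, the payoff of an $O_i$-player $j$ at a non-zero profile is now $-e_j-C_i/S_i$, where
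$$
C_i=\sum_{l=1}^3\delta^{|i-l|}\,|i-l|\,E_l
\qquad\text{and}\qquad
S_i=\sum_{l=1}^3\delta^{|i-l|}E_l .
$$
The zero profile is treated as before.
The polarization of a non-zero profile $\mathbf{e}$ is measured by the following form of the index of \citet{ER94}:
$$
P(\mathbf{e})=\frac{1}{S^3}\sum_{i,l}E_i^2E_l\,|O_i-O_l|.
$$

\begin{theorem}[\citealp{IL}]\label{T2}
In the three-opinion game above, let $\mathbf{e}$ and $\mathbf{e}'$ be any equilibria for the exposure levels $\delta$ and $\delta'$, respectively.
If $0<\delta<\delta'\le1$, then $P(\mathbf{e})<P(\mathbf{e}')$.
\end{theorem}

The reason is that exposure shrinks the moderates' share of the debate.
The next lemma makes this precise, and we prove it from scratch in Appendix \ref{AC}.

\begin{lemma}\label{L1}
Every equilibrium of the three-opinion game has $E_1=E_3>0$.
The equilibrium ratio $W=E_2/(E_1+E_3)$ depends only on $\delta\in(0,1]$, and is strictly decreasing in it.
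\end{lemma}

\section{In conclusion}

Under full exposure, the silence of moderates comes from two features of the game.
A common linear cost reserves the floor for the most dissatisfied players, and a convex loss ensures that a moderate who speaks is not one of them.
Neither step requires solving the moderates' equilibrium conditions, which explains why their numbers and locations play no role.

\appendix

\section{Proof of Theorem \ref{T1}}\label{AA}

\begin{proof}
Fix an equilibrium, so that $S>0$.
If an $O_i$-player $j$ changes his effort by a small $t$, his payoff becomes $-e_j-t-f(O_i)\,S/(S+t)$, whose derivative at $t=0$ is $f(O_i)/S-1$.
Any effort can be raised, and a positive effort can be lowered, so
\begin{equation}\label{foc}
f(O_i)\le S, \quad\text{with equality if } E_i>0.
\end{equation}

Let $O_m=\lambda O_1+(1-\lambda)O_k$, with $0<\lambda<1$, be a moderate opinion.
By the triangle inequality,
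$$
|O_m-X|\le\lambda|O_1-X|+(1-\lambda)|O_k-X|,
$$
and the inequality is strict when $X=O_m$.
If $E_m>0$, that event has positive probability, so taking expectations gives the contradiction
$$
S=f(O_m)<\lambda f(O_1)+(1-\lambda)f(O_k)\le S.
$$

Thus all moderates are silent, so $S=E_1+E_k$, $f(O_1)=DE_k/S$, and $f(O_k)=DE_1/S$.
By symmetry, assume $E_1>0$.
Then \eqref{foc} gives $DE_k=S^2$, so $E_k>0$, and \eqref{foc} gives $DE_1=S^2$ as well.
Hence $E_1=E_k=S/2$ and $S=D/2$.
\end{proof}

\section{Proof of Theorem \ref{T2}}\label{AB}

\begin{proof}
In an equilibrium, let $q=E_2/S=W/(1+W)\in[0,1)$.
By Lemma \ref{L1}, $q$ is a strictly decreasing function of $\delta$, and $E_1/S=E_3/S=(1-q)/2$.
Therefore
$$
P=\tfrac12(1-q)^2+(1-q)q^2
\qquad\text{and}\qquad
\frac{dP}{dq}=-(1-q)^3-q^3<0,
$$
so $P$ is a strictly increasing function of $\delta$.
\end{proof}

\section{Proof of Lemma \ref{L1}}\label{AC}

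\begin{proof}
Fix an equilibrium, so that every $S_i$ is positive.
An $O_i$-player $j$ who changes his effort by a small $t$ receives $-e_j-t-C_i/(S_i+t)$.
Differentiating at $t=0$ gives
\begin{equation}\label{foc2}
C_i\le S_i^2,\quad\text{with equality if }E_i>0.
\end{equation}

Note that $C_3-C_1=2\delta^2(E_1-E_3)$ and $S_1-S_3=(1-\delta^2)(E_1-E_3)$.
So $E_1>E_3$ would give $C_3>C_1=S_1^2\ge S_3^2$, contrary to \eqref{foc2}.
The case $E_3>E_1$ is symmetric, so $E_1=E_3=a$ for some $a$.
Moreover $a>0$, since otherwise $E_2>0$ and $C_2=0<S_2^2$.

Put $u=\delta+W$. Since $E_2=2aW$,
$$
C_1=2a\delta u,\qquad C_2=2a\delta,\qquad S_1=a(1+\delta^2+2\delta W),\qquad S_2=2au.
$$
By \eqref{foc2}, $S_1^2=C_1=uC_2\le uS_2^2$.
That is, $1+\delta^2+2\delta W\le 2u^{3/2}$, with equality if $W>0$.
If $W=0$, the reverse inequality holds because $1+\delta^2\ge2\delta\ge2\delta^{3/2}$.
In either case,
\begin{equation}\label{curve}
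1+\delta^2+2\delta W=2u^{3/2}.
\end{equation}

The left side of \eqref{curve} equals $1-\delta^2+2\delta u\le 2(1-\delta)+2\delta u$.
For $u>1$ this is at most $2u<2u^{3/2}$, so we must have $u\le1$.
The left side also equals $1+u^2-W^2$, so
$$
W=w(u):=\sqrt{1+u^2-2u^{3/2}}\qquad\text{and}\qquad \delta=u-w(u).
$$
The radicand vanishes at $u=1$ and has derivative $2u-3\sqrt u<0$ on $(0,1]$.
On this interval, then, $w(u)$ strictly decreases and $u-w(u)$ strictly increases.
Hence $u$ is determined by $\delta$ and strictly increases with it, and $W=w(u)$ strictly decreases.
\end{proof}

\section{Proofs of the supplementary claims}\label{AD}

\begin{proof}[Proof of Observation \ref{O1}]
Since $\ell(0)=0$, the derivation of \eqref{foc} is unchanged.
Write $O_m=\sum_{i\ne m}\lambda_iO_i$ as a convex combination.
Then $\ell(O_m-X)\le\sum_{i\ne m}\lambda_i\ell(O_i-X)$, strictly when $X=O_m$.
So $E_m>0$ would give $S=f(O_m)<\sum_{i\ne m}\lambda_if(O_i)\le S$.
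\end{proof}

\begin{proof}[Proof that equilibria exist]
In the game of Section \ref{S2}, take any profile with the totals of Theorem \ref{T1}.
Then $f(O_i)=D/2=S$ for every $i$, so a feasible change of effort by $t$ changes the deviator's payoff by $-t^2/(S+t)\le0$.

In the game of Section \ref{S4}, the continuous function $u-w(u)$ runs from $-1$ to $1$ on $[0,1]$, so it equals $\delta$ at some $u\in(0,1]$.
Take $E_1=E_3=\delta/(2u^2)$ and $E_2=2E_1w(u)$.
Then \eqref{curve} holds, and the formulas preceding it give $C_i=S_i^2$ for every $i$.
A feasible change of effort by $t$ therefore changes an $O_i$-player's payoff by $-t^2/(S_i+t)\le0$.
In both games at least two groups speak, so these denominators are positive.
\end{proof}

\begin{proof}[Proof that mixing creates no other equilibria]
In either game, fix mixed strategies for all players but one.
His expected payoff from an effort $x$ has the form $-x-\mathbb{E}[C/(R+x)]$, where the random variables $0\le C\le DR$ depend only on the others' efforts.
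The one exception is that $x=0$ yields $-\infty$ if $\Pr(R=0)>0$.
If $\Pr(C>0)>0$, this payoff is strictly concave where it is finite.
Otherwise it equals $-x$ for $x>0$, and no positive effort is optimal.
So he has at most one pure best reply, and he does not randomize in equilibrium.
\end{proof}

\end{document}
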